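# Random Utility Models with Left-Skewed Components: Choice Probabilities from the Winning Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the random components of utility are independent draws from the smallest extreme value Type I (SEVI) distribution, each choice probability is an alternating sum of ratios, one for every subset of rival alternatives. This is the main theorem of Carson, Sun and Sun (2024). The standard proofs obtain the ratios by evaluating an integral or by quoting the logit formula. This note gives a complete proof that does neither.

Once utilities are exponentiated, the margin by which an alternative wins is an alternating sum of minima. Each minimum is distributed as a rescaled copy of that alternative's own exponentiated utility, and the scale factors are the ratios in the theorem. Taking expectations and cancelling a common factor gives the result.

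## 1 Introduction

A random utility model (RUM) converts an assumption about unobserved tastes into a prediction of market shares. With independent largest extreme value Type I (LEVI) components, the prediction is the logit formula. Carson, Sun and Sun (2024), hereafter CSS, examine what happens when the components have the opposite sign, and so follow the SEVI distribution. Their Theorem 1 gives the choice probabilities in closed form, and their estimation and empirical work rest on it.

Can this formula be obtained without calculation? The usual approach concentrates on whether an alternative wins. It turns out to be easier to ask by how much it wins.

Consider a traveler choosing among four routes. On a given day, the exponentiated utility of the first route is 7, and those of its rivals are 5, 3 and 2. For each of the eight subsets of rivals, record the smallest value found among that subset and the first route. Attach a minus sign when the subset has odd size. Grouping subsets that differ only by the best rival gives

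$$
(7-5)-(3-3)-(2-2)+(2-2)=2,
$$

which is the first route's winning margin. Had its value been 4, the first bracket would read $4-4$ and the total would be zero. The alternating sum is therefore present in every realization of the utilities, before any probability is taken.

Two properties of the SEVI distribution turn this observation into the theorem. First, each minimum is distributed as a known multiple of the target's exponentiated utility. Second, given that the target wins, its margin has the unconditional distribution of that same exponentiated utility. Both properties can be read off the distribution function.

Section 2 discusses earlier proofs and the sources of these ideas. Section 3 states the results, Section 4 compares the arguments, and Section 5 concludes. The proofs are in the appendix and rely on no result of CSS or of any other cited paper.

## 2 Literature Review: a History of the Formula

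The LEVI model owes its place in economics to Luce (1959) and McFadden (1973). Its mirror image appears as the reverse multinomial logit of Anderson and de Palma (1999).[^1] The same probabilities describe worst choices under LEVI components, and they have been derived along two main lines.

[^1]: I have not been able to consult the text of Anderson and de Palma (1999), so their derivation is not part of the comparison below. The two papers by de Palma and Kilani are described on the basis of their abstracts.

The first line reduces the problem to the logit formula. De Palma and Kilani (2013) express worst choices as an alternating sum of best choices from subsets. The main proof in CSS is of this type. It applies inclusion–exclusion to the events that individual rivals beat the target, and quotes the logit formula for each intersection.

The second line integrates over the target's utility, as in the supplementary proof of CSS. Its most economical version, which is the simplest self-contained proof I know in the literature, uses a race between exponential variables with rates $\lambda_k$:

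$$
\int_0^\infty \lambda_j e^{-\lambda_j t}\prod_{k\ne j}\bigl(1-e^{-\lambda_k t}\bigr)\,dt
=\sum_{S\not\ni j}(-1)^{|S|}\int_0^\infty \lambda_j e^{-(\lambda_j+\sum_{k\in S}\lambda_k)t}\,dt .
\tag{1}
$$

One then evaluates the integrals on the right. Zhu et al. (2026, Appendix A.3) give a recent instance for Plackett–Luce rankings.

The ingredients of the present proof also have a history. The cancellation in Section 1 is an incremental form of the classical maximum–minimums identity, which Ross (2013, Chapter 7) applies to coupon collecting. De Palma and Kilani (2015) use an identity of this kind to extend the logit and log-sum formulas to arbitrary ranks. The two distributional properties are the textbook closure of exponential variables under minima and their lack of memory.

Recovering a probability from an expected gain is likewise an established idea. In Myerson (1981), a bidder's expected rent is the probability of winning weighted by the inverse hazard rate, which is constant for exponential values. Linusson and Wästlund (2004, Theorem 2.2 of the arXiv version) write the probability that an exponential entry belongs to an optimal assignment as a difference of two expected costs. This is the closest precedent I know for the method.

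The contribution here is to combine these ideas into a proof of the choice formula. I have not seen that proof elsewhere.

## 3 The Model: Choice Probability and Winning Margin

### 3.1 The RUM with SEVI Components

Individual $i$ faces the alternatives $\mathcal J=\{1,\dots,J\}$, with utilities

$$
U_{ik}=V_{ik}+\varepsilon_{ik},\qquad k\in\mathcal J,
$$

and selects an alternative $Y_i$ of highest utility. Write $V_i$ and $\varepsilon_i$ for the vectors of systematic and random components, and $\mathcal J_{-j}=\mathcal J\setminus\{j\}$ for the rivals of $j$. A random variable $\varepsilon$ has the standard SEVI distribution if

$$
\Pr(\varepsilon>a)=\exp(-e^{a}),\qquad a\in\mathbb R. \tag{2}
$$

### 3.2 Choice Probabilities

**Theorem 1** (CSS, Theorem 1). *Let $\varepsilon_{i1},\dots,\varepsilon_{iJ}$ be independent standard SEVI variables, with $\varepsilon_i$ independent of $V_i$. Then, for $v_i\in\mathbb R^J$ and every $j\in\mathcal J$,*

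$$
\Pr(Y_i=j\mid V_i=v_i)=\sum_{S\subseteq\mathcal J_{-j}}(-1)^{|S|}\,r_S, \tag{3}
$$

*where*

$$
r_S=\frac{e^{-v_{ij}}}{e^{-v_{ij}}+\sum_{k\in S}e^{-v_{ik}}}
=\frac{1}{1+\sum_{k\in S}e^{v_{ij}-v_{ik}}}.
$$

Since $r_\varnothing=1$, grouping the subsets by size gives exactly the two expressions stated by CSS. The index $i$ is dropped from here on.

**Remark 1.** The case $J=3$ displays the whole argument. With $X_k=e^{U_k}$ and $x^+=\max(x,0)$,

$$
\bigl(X_1-\max(X_2,X_3)\bigr)^+=X_1-\min(X_1,X_2)-\min(X_1,X_3)+\min(X_1,X_2,X_3).
$$

Measured in units of $EX_1$, the left side has mean $\Pr(Y=1)$. The four variables on the right have means $1$, $r_{\{2\}}$, $r_{\{3\}}$ and $r_{\{2,3\}}$.

**Remark 2.** The logit formula, which is an input to the main proof of CSS, is here a consequence. Under LEVI components, the negated utilities form a SEVI model with systematic parts $-v_k$. Alternative $j$ is chosen when its negated utility is the smallest. By (2), the smallest negated utility among its rivals is a single SEVI utility with systematic part $-\ln\sum_{k\ne j}e^{v_k}$. Theorem 1 for two alternatives shows that $j$ falls below this single rival with probability $e^{v_j}/\sum_{k\in\mathcal J}e^{v_k}$.

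### 3.3 The Surplus Function

The cancellation behind Theorem 1 can also be applied to the utilities themselves. It then gives the surplus

$$
W(v)=E\max_k(v_k+\varepsilon_k)-E\max_k\varepsilon_k .
$$

**Proposition 2** (the formula in CSS, Proposition 3). *For independent standard SEVI components,*

$$
W(v)=\sum_{\varnothing\ne A\subseteq\mathcal J}(-1)^{|A|}\ln\Bigl(\frac1{|A|}\sum_{k\in A}e^{-v_k}\Bigr).
$$

CSS reach this formula through a separate and longer integration. The route through minima is in the spirit of de Palma and Kilani (2015), and I claim no novelty for it. It is included to show that one identity accounts for both closed forms.

## 4 Comparison with Earlier Proofs

A proof of (3) has to account for the signs and for the ratios. The table shows how each argument does so.

| Proof | Source of the signs | Source of the ratios $r_S$ |
|---|---|---|
| CSS, main proof | Inclusion–exclusion, quoted | Reflection to LEVI, then the logit formula, quoted |
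| CSS, supplement | Expanding a product inside an integral | LEVI density, change of variable, evaluation of an integral |
| Exponential race (1) | Expanding a product inside an integral | Exponential density, evaluation of an integral |
| This note | Equal terms cancel in pairs | Scale factors, read off (2) |

The main proof of CSS is brief because the logit formula does its analytic work. The next two proofs carry out that work directly. The present proof removes it: no density is used, nothing is differentiated, and no integral is evaluated. Even the mean of an exponential variable need not be known, because it cancels.

This is the sense in which the proof is simpler. It is not shorter on the page than a compressed version of (1), which also takes only a few lines. Both arguments condition once on an independent variable, and both need an elementary step of inclusion–exclusion type. The gain over (1) is that the calculation is eliminated and each term of the formula is explained as a change of scale.

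## 5 Conclusions

The SEVI choice formula is the average of an identity among real numbers: a winning margin equals an alternating sum of minima. Averaging this identity for exponentiated utilities gives the choice probabilities, and averaging it for the utilities themselves gives the surplus. In both cases, the only constant that would require an integration drops out.

## 6 Appendix of Proofs

**Proof of Theorem 1.** The case $J=1$ is trivial, so let $J\ge2$. By independence, we may treat $V=v$ as fixed. Put $X_k=e^{v_k+\varepsilon_k}$ and $\lambda_k=e^{-v_k}$. The $X_k$ are independent, and (2) says that $\Pr(X_k>t)=e^{-\lambda_kt}$ for $t\ge0$. For $S\subseteq\mathcal J_{-j}$, define

$$
M=\max_{k\ne j}X_k,\qquad D=(X_j-M)^+,\qquad N_S=\min_{k\in S\cup\{j\}}X_k .
$$

The $X_k$ are independent and have no atoms, so ties have probability zero. The probability sought is therefore $p=\Pr(D>0)$.

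*Step 1: the identity.* In every realization,

$$
D=\sum_{S\subseteq\mathcal J_{-j}}(-1)^{|S|}N_S. \tag{4}
$$

To see this, pick a rival $b$ with $X_b=M$, and pair each $S\not\ni b$ with $S\cup\{b\}$. If $S$ is nonempty, adding the best rival cannot lower the minimum, so the two terms cancel. What remains is $N_\varnothing-N_{\{b\}}=X_j-\min(X_j,M)=D$.

*Step 2: comparison with $X_j$.* For $t\ge0$, independence gives

$$
\begin{aligned}
\Pr(N_S>t)&=e^{-(\lambda_j+\sum_{k\in S}\lambda_k)t}=\Pr(r_SX_j>t),\\
\Pr(D>t)&=E\bigl[e^{-\lambda_j(M+t)}\bigr]=E\bigl[e^{-\lambda_jM}\bigr]\,e^{-\lambda_jt}=p\,\Pr(X_j>t).
\end{aligned}
$$

The second line conditions on $M$, and setting $t=0$ identifies its constant as $p$. Thus $N_S$ has the law of $r_SX_j$. The law of $D$ is that of $X_j$ with weight $p$, with the remaining mass at zero.

*Step 3: averaging.* Taking expectations in (4) now yields

$$
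p\,EX_j=\sum_{S\subseteq\mathcal J_{-j}}(-1)^{|S|}\,r_S\,EX_j .
$$

Since $X_j$ is positive with an exponentially decaying tail, $0<EX_j<\infty$. Dividing by $EX_j$ gives (3). ∎

**Proof of Proposition 2.** Step 1 is valid for arbitrary real numbers. For $j\ge2$, apply it to $U_1,\dots,U_j$, where $U_k=v_k+\varepsilon_k$, with $j$ as the target:

$$
\max_{k\le j}U_k-\max_{k<j}U_k=\sum_{A\subseteq\{1,\dots,j\},\ j\in A}(-1)^{|A|-1}\min_{k\in A}U_k .
$$

Summing over $j\ge 2$ and adding $U_1$ gives

$$
\max_{k\in\mathcal J}U_k=\sum_{\varnothing\ne A\subseteq\mathcal J}(-1)^{|A|-1}\min_{k\in A}U_k .
$$

Let $\lambda_A=\sum_{k\in A}e^{-v_k}$. By (2) and independence, $\Pr(\min_{k\in A}U_k>a)=\exp(-\lambda_Ae^a)$, so this minimum has the law of $\varepsilon_1-\ln\lambda_A$. Both tails of $\varepsilon_1$ decay at least exponentially, so its mean is finite. Hence

$$
E\max_{k\in\mathcal J}U_k=\sum_{\varnothing\ne A\subseteq\mathcal J}(-1)^{|A|}\bigl(\ln\lambda_A-E\varepsilon_1\bigr).
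$$

Subtracting the same equation at $v=0$, where $\lambda_A=|A|$, removes $E\varepsilon_1$ and leaves the stated formula. ∎
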